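\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{booktabs}
\usepackage{parskip}

\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The Greedy Algorithm for the\\ Gaussian Mean Field Lattice Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We analyze the greedy algorithm for Unconstrained Binary Quadratic Programming with i.i.d.\ Gaussian couplings. It starts from the empty configuration and adds the best site as long as the energy decreases. We express its limiting energy and density through the curve that a Brownian motion first hits at a uniformly distributed time. We prove a central limit theorem for the energy, and we show that the energy per site stays strictly above that of the ground state. We also prove that greedy is optimal, up to an error smaller than its fluctuations, among the algorithms that fix the variables irrevocably and never read a coupling between two undecided sites. The limits of energy and density, and optimality to leading order, hold for all i.i.d.\ couplings with mean 0 and variance 1.
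\end{abstract}

\section{Introduction}

This paper concerns the simplest way of looking for a low energy configuration of the Hamiltonian
\begin{equation}\label{H}
H(\eta)=\frac1{\sqrt N}\sum_{i,j=1}^N J_{ij}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N .
\end{equation}
Unless we say otherwise, the $J_{ij}$ are independent standard Gaussian variables. Minimizing $H$ is a random instance of Unconstrained Binary Quadratic Programming. We identify $\eta$ with its set $A$ of occupied sites, and we call \emph{gain} of an empty site $i$ the quantity
\begin{equation}\label{gain}
H(A)-H(A\cup\{i\})=-\frac1{\sqrt N}\Big(J_{ii}+\sum_{j\in A}(J_{ij}+J_{ji})\Big).
\end{equation}
The \emph{greedy sequence} is $A_0=\emptyset$ and $A_k=A_{k-1}\cup\{i_k\}$ for $k\le N$, where $i_k$ is the empty site of largest gain. The greedy algorithm returns $A_K$, where $K$ is the first index at which no empty site has positive gain.

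Scoppola and Troiani \cite{ST} studied the ground state energy per site $m_N=-\min H/N$. They proved that it concentrates and is asymptotically at most $.562$, and with a probabilistic cellular automaton they estimated it at $.42$. Other distributions of the couplings are treated in \cite{IST}. The greedy algorithm appears in \cite{ST} only as a baseline for the simulations, where it reaches about $.39$. We have found no analysis of this number, and we ask the following.

\medskip
{\bf Question}

{\it What does the greedy algorithm achieve as $N\to\infty$? Could a less shortsighted rule do better with the same kind of information?}
\medskip

The closest results concern $k\times k$ submatrices of large average, with $k=N^{o(1)}$. Gamarnik and Li \cite{GL} analyzed a greedy procedure that reaches a fraction $2\sqrt2/3$ of the optimum. Bhamidi, Gamarnik and Gong \cite{BGG} proved, by an overlap gap argument, that this fraction is the best possible in a class of online algorithms. That procedure makes each choice in a fresh block of indices, so its steps are independent. The same is true of the greedy rule for the Sherrington--Kirkpatrick model that visits the spins in a fixed order, see \cite{Dup}. In our case a positive fraction of the sites is selected and all the empty sites compete at every step. Each step therefore finds a population depleted by the previous ones.

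The answer involves the function $b$ on $[0,1)$ for which the passage time
\begin{equation}\label{tau}
\tau=\inf\{t\in(0,1): B_t\ge b(t)\},\qquad \inf\emptyset=1,
\end{equation}
of a standard Brownian motion is uniform on $(0,1)$. Finding $b$ is an inverse first passage problem, for which existence and uniqueness are known \cite{An,CCCS,EJ}. We show that $b$ is concave and has a single zero $T$ in $(0,1)$, with $T>1/2$. We then prove that, almost surely,
\begin{equation}\label{main}
\frac KN\to T,\qquad \frac{H(A_K)}N\to -g,\qquad\text{where } g:=\sqrt2\int_0^T b(t)\,dt .
\end{equation}
The reason is that the gains move like independent Brownian particles, the highest of which is removed at regular times. Hydrodynamic limits of such systems were obtained by Atar \cite{At} and Klump \cite{Kl}, and order preserving couplings are a standard tool for them \cite{CDGP}. Those limits describe the empirical measure. We need in addition quantitative control of the highest particle, which determines each gain and the moment at which the algorithm stops.

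In Section~\ref{opt} we answer the second half of the question. For every $N$ and every i.i.d.\ law of the couplings, the greedy sequence is stochastically optimal among the algorithms that decide irrevocably and see the off-diagonal couplings of a site only after deciding it. This restricts information, not running time, and it says nothing about algorithms that inspect the whole matrix first.

In Section~\ref{bdry} we study the function $b$. In Section~\ref{step} we prove that the $k$-th gain is $\sqrt2\,b(k/N)+O(N^{-1/3}\log N)$ with high probability, uniformly for $k/N$ bounded away from 1. In Section~\ref{clt} we deduce \eqref{main} and prove that $(H(A_K)+gN)/\sqrt N$ is asymptotically Gaussian, with a variance expressed through $b$. In Section~\ref{gap} we prove that $\liminf E(m_N)>g$. In Section~\ref{univ} we extend \eqref{main}, in probability, to i.i.d.\ couplings with mean 0 and variance 1. We know no closed form for $b$, and the only numerical values we give, in Section~\ref{num}, come from the simulations of \cite{ST}.

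The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We write $\Phi$ for the standard Gaussian distribution function.

\section{Optimality among irrevocable algorithms}\label{opt}

We call an algorithm \emph{irrevocable} if it works as follows. At the start all sites are undecided, and the algorithm knows the diagonal of $J$. At each step, using what it knows and private randomness, it selects an undecided site $i$ and fixes $\eta_i\in\{0,1\}$ for good. It is then shown row $i$ and column $i$ of $J$.

The greedy algorithm is irrevocable. So is any online algorithm in which each site arrives with its couplings to the earlier sites and must be decided at once. Part (b) below allows a budget of look-ahead queries, an idea used for independent sets in \cite{GKW}.

\begin{theorem}\label{thm:opt}
Let $N\ge1$.

(a) Let the $J_{ij}$ be i.i.d.\ with an arbitrary law, and let $A$ be the output of an irrevocable algorithm. Then for all $x$
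$$
P(H(A)\le x)\le P\Big(\min_k H(A_k)\le x\Big).
$$
If $|A|=k$ always, then $P(H(A)\le x)\le P(H(A_k)\le x)$.

(b) Let the $J_{ij}$ be standard Gaussian. Suppose that the algorithm may also read, adaptively and at any moment, at most $\delta N^2$ entries joining two undecided sites. Then
$$
E\,H(A)\ge E\min_kH(A_k)-2N\sqrt{\delta\log2}.
$$
\end{theorem}

\emph{Proof}:

(a) Let $\mu$ be the law of $-(J_{12}+J_{21})/\sqrt N$. By \eqref{gain}, the greedy sequence can be described as follows. We start from the $N$ numbers $-J_{jj}/\sqrt N$. At step $k$ we collect the largest number, and the number of each remaining site $j$ receives the increment $-(J_{i_kj}+J_{ji_k})/\sqrt N$. These entries have not been used before, so given the past the increments are i.i.d.\ with law $\mu$. The first $k$ collected numbers add up to $-H(A_k)$.

An irrevocable algorithm defines a similar system, started from the same numbers. Each time it sets a site $i$ to 1, we collect the number of $i$. Every undecided site $j$ then receives $-(J_{ij}+J_{ji})/\sqrt N$, and every site already set to 0 receives an auxiliary independent sample of $\mu$. No entry between two undecided sites has been shown, so these increments are again i.i.d.\ with law $\mu$ given the past. The collected numbers add up to $-H(A)$.

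We run a second system next to this one, from the same initial numbers. Whenever the first system collects a number, the second collects its largest. It then gives to its $j$-th smallest remaining number the increment that the first system gives to its own $j$-th smallest remaining number. When the algorithm ends, the second system continues with fresh increments. It has the law of the greedy system.

We claim that, until the algorithm ends, the $j$-th smallest remaining number of the second system is at most that of the first, for every $j$. This holds at the start. Deleting the largest number leaves the other order statistics unchanged, while deleting an arbitrary number can only raise them, so the claim survives a collection. After the increments the two families are still paired in such a way that the second is lower in each pair, and this implies the claim for the order statistics.

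The sum of all the numbers, collected and remaining, is the same in the two systems. Hence after $|A|$ steps the second system has collected at least $-H(A)$. Both inequalities follow.

(b) Take independent Gaussian matrices $J'$ and $J''$. Answer the additional queries from $J''$, and show all other entries from $J'$. An entry that has been read keeps its value. Let $Q$ be the set of queried entries, and let $J$ equal $J''$ on $Q$ and $J'$ elsewhere. Then $J$ is a standard Gaussian matrix and $A$ is the output on $J$. If we regard $J''$ as private randomness, $A$ is also the output of an irrevocable algorithm on $J'$. By (a), $E\,H_{J'}(A)\ge E\min_kH(A_k)$.

For fixed $\eta$ put
$$
Z(\eta)=H_{J'}(\eta)-H_J(\eta)=\frac1{\sqrt N}\sum_{(i,j)\in Q}(J'_{ij}-J''_{ij})\eta_i\eta_j .
$$
When an entry is queried, neither of its two values has influenced the run. So $Z(\eta)$ is a sum of at most $\delta N^2$ terms, each conditionally centered Gaussian with variance at most $2/N$. Therefore $Ee^{sZ(\eta)}\le e^{s^2\delta N}$ and $E\max_\eta Z(\eta)\le (N\log2+s^2\delta N)/s$ for all $s>0$. Optimizing over $s$ concludes the proof.\qed

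\section{The boundary with uniform passage time}\label{bdry}

\begin{theorem}\label{thm:b}
There is a continuous concave function $b$ on $[0,1)$, with $b(0)=0$, such that the time $\tau$ in \eqref{tau} is uniform on $(0,1)$. It satisfies $b(t)\sim\sqrt{2t\log(1/t)}$ as $t\to0$. It has exactly one zero $T$ in $(0,1)$, and $T>1/2$.
\end{theorem}

What we need beyond the known existence is concavity. We obtain it by combining the time discretization of \cite{An} with a single crossing argument of the kind used for the Fisher--KPP equation.

\emph{Proof}:

Fix $n\ge3$, put $\delta=1/n$, and let $\mathcal P$ be the convolution with the centered Gaussian density $\varphi$ of variance $\delta$. Define
$$
U_0=\one_{(-\infty,0)},\qquad U_k=(\mathcal PU_{k-1}-\delta)_+,\quad 1\le k\le n-1 .
$$
The function $\mathcal PU_{k-1}$ is continuous and decreases strictly from $1-(k-1)\delta$ to 0. Let $\beta_k$ be the point where it equals $\delta$, and put $\beta_0=0$. Then $U_k$ is positive exactly on $(-\infty,\beta_k)$.

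Let $\tau_n$ be the first time $k\delta$, with $1\le k\le n-1$, at which $B_{k\delta}\ge\beta_k$, and let $\tau_n=1$ if there is none. By induction $U_k(x)=P(B_{k\delta}>x,\ \tau_n>k\delta)$, and $\tau_n$ is uniform on $\{\delta,2\delta,\dots,1\}$.

{\bf Lemma} (discrete concavity). \emph{The differences $\beta_{k+1}-\beta_k$ are nonincreasing in $k$.}

\emph{Proof.}
Let $\mathcal S$ be the class of bounded measurable $f$ for which there are no $x<y$ with $f(x)<0<f(y)$. This class is preserved by $\mathcal P$. This is clear if $f$ has constant sign. Otherwise there is $z$ with $f\ge0$ to the left of $z$ and $f\le0$ to the right. The ratio $\varphi(x-y)/\varphi(x-z)$ decreases in $x$ for $y<z$ and increases in $x$ for $y>z$. Hence $\mathcal Pf(x)/\varphi(x-z)$ is nonincreasing, and $\mathcal Pf\in\mathcal S$.

Fix a real $w$ and let $\Delta_k(x)=U_k(x)-U_{k+1}(x+w)$. We have $\Delta_0\ge0$ on $(-\infty,0)$ and $\Delta_0\le0$ on $[0,\infty)$. At each point $\Delta_k$ either vanishes or has the sign of $\mathcal P\Delta_{k-1}$. So $\Delta_k\in\mathcal S$ for all $k\le n-2$.

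Now let $k\le n-3$ and $w>\beta_{k+1}-\beta_k$. Then $\Delta_k>0$ on $(\beta_{k+1}-w,\beta_k)$ and $\Delta_k=0$ on $[\beta_k,\infty)$. Since $\Delta_k\in\mathcal S$, it is nonnegative everywhere. Therefore
$$
\mathcal PU_{k+1}(\beta_{k+1}+w)\le\mathcal PU_k(\beta_{k+1})=\delta,
$$
that is, $\beta_{k+2}-\beta_{k+1}\le w$. Letting $w$ decrease to $\beta_{k+1}-\beta_k$ proves the lemma.

We now let $n\to\infty$. For $t=k\delta>0$ we have $P(B_t\ge\beta_k)\le t$, so $\beta_k\ge\sqrt t\,\Phi^{-1}(1-t)$. Moreover $\delta\sum_j(\beta_j)_+\le E\max_{[0,1]}B\le1$, and $\beta_j\ge j\beta_k/k$ for $j\le k$ by the lemma. This gives $\beta_k\le2/t$. The linear interpolations of $k\delta\mapsto\beta_k$ are thus concave and locally uniformly bounded on $(0,1)$. Along a subsequence they converge locally uniformly to a concave, hence locally Lipschitz, function $b$.

Define $\tau$ by \eqref{tau}, and let $\tau^\eps$ be the same infimum restricted to $t\ge\eps$. On $\{\tau^\eps<1\}$, the strong Markov property shows that $B>b$ at times arbitrarily close to $\tau^\eps$. So $\limsup\tau_n\le\tau^\eps$ almost surely, and letting $\eps\to0$ gives $\limsup\tau_n\le\tau$. Conversely, every limit point $s\in(0,1)$ of $\tau_n$ satisfies $B_s\ge b(s)$, so $s\ge\tau$. Since $P(\tau_n\le\eps)\le\eps$, we conclude that $\tau_n\to\tau$ in probability. Hence $\tau$ is uniform.

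A path can touch $b$ before time $t$ and be below it at time $t$, so $P(B_t\ge b(t))<t$. Thus $b(t)>\sqrt t\,\Phi^{-1}(1-t)$, and in particular $b>0$ on $(0,1/2]$. For $\eps\le1$ and $t\le1/4$, let $y$ be the minimum of $b$ on $[t,t+\eps t]$. Then
$$
\eps t=P(t<\tau\le t+\eps t)\le P\Big(\max_{[0,t+\eps t]}B\ge y\Big)\le \exp\Big(-\frac{y^2}{2(1+\eps)t}\Big).
$$
It follows that $b(0+)=0$. By concavity $b$ increases near 0, so $y=b(t)$ for small $t$, and the two bounds give the stated asymptotics. Finally $\int_0^1b=E\,B_\tau=0$, so $b$ takes negative values. By concavity it has exactly one zero in $(0,1)$.\qed

We record some consequences. Let $b_\kappa(t)=\kappa^{-1/2}b(\kappa t)$. By Brownian scaling, the passage time of $b_\kappa$ is uniform on $(0,1/\kappa)$. Fix $a'<1$. For $0\le s<t\le a'$, concavity gives $-C(t-s)\le b(t)-b(s)\le b(t-s)$ and $-C\le tb'(t)\le b(t)$. Hence, for $\kappa$ close to 1,
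\begin{equation}\label{reg}
|b(t)-b(s)|\le C\sqrt{(t-s)\log\frac e{t-s}},\qquad |b_\kappa(t)-b(t)|\le C|\kappa-1| .
\end{equation}
Concavity also gives
\begin{equation}\label{cross}
c\,|t-T|\le|b(t)|\le C\,|t-T|\qquad\text{for }1/4\le t\le a' .
\end{equation}

\section{Uniform estimate of the gains}\label{step}

Let $B_1,\dots,B_N$ be independent standard Brownian motions, and put $t_k=(k-\frac12)/N$. At each time $t_k$ we remove the highest surviving particle. We call $Y_k$ its height, we put $S_k=Y_1+\dots+Y_k$, and we write $\theta_i$ for the time at which particle $i$ is removed. The path $B_i$ remains defined after $\theta_i$.

Divided by $\sqrt2$, the initial gains have variance $1/(2N)=t_1$ and their increments have variance $1/N$. By the description in the proof of Theorem~\ref{thm:opt},
\begin{equation}\label{rep}
(H(A_k))_{k\le N}\quad\text{has the same law as}\quad(-\sqrt2\,S_k)_{k\le N}.
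\end{equation}
In this section and the next we use this realization, which we call the greedy system.

\begin{theorem}\label{thm:front}
Fix $a\in(T,1)$. There is $C_0$ such that, with $r=C_0N^{-1/3}\log N$ and $N$ large, the following hold with probability at least $1-N^{-2}$:

(i) $Y_k\ge b(t_k)-r$ whenever $t_k\le a$;

(ii) $B_i(t)\le b(t\wedge a)+r$ for all $i$ and all $t\le\theta_i$.

In particular $|Y_k-b(t_k)|\le r$ whenever $t_k\le a$.
\end{theorem}

\emph{Proof}:

The \emph{$\kappa$-system} consists of $N$ independent Brownian particles, each removed when it hits $b_\kappa$. Its removal times are independent and uniform on $(0,1/\kappa)$. As in the greedy system, the particle that is removed is always the highest survivor. We compare the greedy system with one $\kappa$-system that removes slightly faster and one that removes slightly slower.

{\bf Lemma} (comparison). \emph{Let $X$ and $X'$ be the greedy system and a $\kappa$-system, in either order. Let $\nu(t,x)$ be the number of survivors of $X$ at height at least $x$ at time $t$, and let $n(s,t]$ be the number of its removals in $(s,t]$. Define $\nu'$ and $n'$ likewise for $X'$. The systems can be coupled so that, for all $t\le 1$ and all $x$,}
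\begin{equation}\label{comp}
\nu(t,x)\le\nu'(t,x)+d(t),\qquad d(t):=\max_{s\le t}\big(n'(s,t]-n(s,t]\big).
\end{equation}

\emph{Proof.}
The quantity $d$ starts from 0. It increases by one at each removal in $X'$, and it becomes $(d-1)_+$ at each removal in $X$.

Suppose that \eqref{comp} holds at time 0 or just after a removal. Then the $(j+d)$-th highest survivor of $X$, if there is one, is not above the $j$-th highest survivor of $X'$. Pair these two particles for every $j\ge1$. Until the next removal, give the same increments to the two members of each pair, and use independent increments otherwise. At most $d$ survivors of $X$ are unpaired, so \eqref{comp} persists.

A removal in $X'$ lowers $\nu'$ by at most one. A removal in $X$ takes the highest particle, so it turns $\nu$ into $(\nu-1)_+$. In both cases \eqref{comp} holds with the new value of $d$. Distinct particles of one system are always driven by independent noises, so each system has the correct law. The lemma is proved.

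Put $\eps=N^{-1/3}$ and $\kappa=1\pm\eps$. We apply Bernstein's inequality and a union bound over the intervals with endpoints in $N^{-1}\mathbb Z$. With probability at least $1-N^{-3}$, the number of removals of the $\kappa$-system in any interval $I\subset[0,1/\kappa]$ differs from $\kappa N|I|$ by at most
$$
C\big(\sqrt{N|I|\log N}+\log N\big)\le\eps N|I|+D-1,\qquad D:=C_1N^{1/3}\log N ,
$$
for a suitable $C_1$. So this number is at least $N|I|-D+1$ if $\kappa=1+\eps$, and at most $N|I|+D-1$ if $\kappa=1-\eps$. For $I\subset[0,1]$, the greedy system makes between $N|I|-1$ and $N|I|+1$ removals in $I$.

Put $h=3D/N$ and $\rho=C_2N^{-1/3}\log N$, which is a large multiple of $\sqrt{h\log N}$ if $C_2$ is large. With probability at least $1-N^{-3}$, none of the $N$ paths of a given system oscillates by more than $\rho$ on a subinterval of $[0,1]$ of length $h$. By \eqref{reg}, the same bound holds for $b$ on $[0,a+h]$. Each of the two arguments below uses the counting event of one system and the oscillation event of one system, so the total failure probability is at most $4N^{-3}$.

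(i) Let $X$ be the $(1+\eps)$-system and $X'$ the greedy system. Then $d(t)\le D$ for $t\le a$. For such $t$, at least $2D$ particles of $X$ are removed in $(t,t+h]$. At time $t$ they are all survivors, with height at least $b(t)-C\eps-2\rho$ by \eqref{reg}. By \eqref{comp}, the greedy system has a survivor at least that high. For $t=t_k$, the height $Y_k$ is larger still.

(ii) Let $X$ be the greedy system and $X'$ the $\kappa$-system with $\kappa=1-\eps$. Then $d\le D$ on $[0,1]$. So at each time $s$ at most $D$ greedy survivors are above $b_\kappa(s)$.

Let $t\le\theta_i$. If $t\le h$, then $B_i(t)\le\rho\le b(t)+\rho$. Otherwise put $s=t-h$. More than $D$ particles are removed in $(s,t]$, so one of them was not above $b_\kappa(s)$ at time $s$. At its removal time $t'$ it is the highest, and therefore $B_i(t')\le b_\kappa(s)+\rho$. Hence $B_i(t)\le b_\kappa(t-h)+2\rho$. Finally, $b_\kappa$ decreases beyond $T/\kappa<a-h$, so \eqref{reg} gives $b_\kappa(t-h)\le b(t\wedge a)+C\eps+\rho$.\qed

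We do not claim that the exponent $1/3$ is optimal. The next section needs only $Nr^2=o(\sqrt N)$.

The theorem implies that $H(A_{\lfloor\alpha N\rfloor})/N\to-\sqrt2\int_0^\alpha b$ for every $\alpha<1$. As $\alpha\to0$, this limit is asymptotic to $-\frac{2\sqrt2}3\,\alpha^{3/2}\sqrt{2\log(1/\alpha)}$. The annealed bound of \cite{ST} at density $\alpha$ is asymptotic to $-\alpha^{3/2}\sqrt{2\log(1/\alpha)}$. So the constant of \cite{GL,BGG} reappears in the dilute limit.

\section{Gaussian fluctuations of the greedy energy}\label{clt}

For $0\le t\le T$ define
$$
W(t)=\max_{t\le s\le T}\big[(B_s-b(s))-(B_t-b(t))\big],\qquad v(t)=E\,W(t),
$$
and put
$$
\sigma^2=2\int_0^Tv(t)^2\,dt-2\Big(\int_0^Tv(t)\,dt\Big)^2 .
$$

\begin{theorem}\label{thm:clt}
Let the $J_{ij}$ be standard Gaussian.

(a) For $N$ large, with probability at least $1-2N^{-2}$,
\begin{gather*}
\Big|\frac KN-T\Big|+\Big|\frac{H(A_K)}N+g\Big|\le CN^{-1/3}\log N,\\
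H(A_K)-\min_kH(A_k)\le CN^{1/3}\log^2N .
\end{gather*}

(b) We have $\sigma^2>0$, $E\,H(A_K)=-gN+O(N^{1/3}\log^2N)$, and
$$
\frac{H(A_K)+gN}{\sqrt N}\to\mathcal N(0,\sigma^2)\quad\text{in law}.
$$
The same holds with $\min_kH(A_k)$ in place of $H(A_K)$.
\end{theorem}

Part (a) and the Borel--Cantelli lemma give \eqref{main}. Part (b) and Theorem~\ref{thm:opt} show that the outputs $A$ of any sequence of irrevocable algorithms satisfy
$$
E\,H(A)\ge-gN-CN^{1/3}\log^2N,\qquad
\limsup_{N\to\infty}P\big(H(A)\le-gN+x\sqrt N\big)\le\Phi(x/\sigma).
$$
Moreover, improving the expected energy per site by a fixed $\eps>0$ requires reading at least $c\,\eps^2N^2$ couplings between undecided sites.

\emph{Proof}:

(a) Fix $a\in(T,1)$. Let $\mathcal E$ be the event that (i) and (ii) of Theorem~\ref{thm:front} hold and that, for every $k$, at least $N/3$ of the values $B_1(t_k),\dots,B_N(t_k)$ are positive. By Hoeffding's inequality $P(\mathcal E^c)\le2N^{-2}$.

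On $\mathcal E$ we have $Y_k>0$ for $k\le N/3$. By \eqref{cross} we also have $Y_k>0$ for $1/4\le t_k\le T-Cr$, and $Y_k<0$ for all $t_k\ge T+Cr$. So both $K$ and the maximizer of $S_k$ lie in the window $|k-TN|\le CNr$, and in this window $|Y_k|\le Cr$. Let $k_*$ be the number of indices with $t_k\le T$. Then
\begin{equation}\label{window}
|S_K-S_{k_*}|+\big|\max_kS_k-S_{k_*}\big|\le CNr^2\qquad\text{on }\mathcal E .
\end{equation}
Since $S_{k_*}=N\int_0^Tb+O(Nr)$ on $\mathcal E$, part (a) follows from \eqref{rep}.

(b) Let $\tau_i$ be the passage time \eqref{tau} of $B_i$. These times are independent and uniform. We shall prove that
\begin{equation}\label{iid}
E\,\Big|S_{k_*}-N\int_0^Tb-\sum_{i=1}^N\Big(v(\tau_i)\one_{\{\tau_i\le T\}}-\int_0^Tv\Big)\Big|\le CNr^2 .
\end{equation}
The variable $v(\tau)\one_{\{\tau\le T\}}$ is bounded, with mean $\int_0^Tv$ and variance $\sigma^2/2$. It is positive with probability $T$ and zero otherwise, so $\sigma^2>0$. Thus (b) follows from \eqref{window}, \eqref{iid} and the classical central limit theorem. Here and below $\mathcal E^c$ contributes $O(1)$ to the $L^1$ bounds, by the Cauchy--Schwarz inequality, because all the sums involved have $L^2$ norm $O(N)$.

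{\bf Lemma} (small overshoots). \emph{For $0<t<s\le T$ and $z>0$,}
\begin{gather}
P\Big(\max_{t\le u\le s}\big[(B_u-b(u))-(B_t-b(t))\big]\le z\Big)\le z\Big(\frac{2b(t)}t+\frac1{\sqrt{s-t}}\Big),\label{over1}\\
P\Big(\tau\le s,\ \max_{u\le s}\,(B_u-b(u))\le z\Big)\le Cz .\label{over2}
\end{gather}

\emph{Proof.}
Put $\lambda=b(t)/t>0$. By concavity $b(u)-b(t)\le\lambda(u-t)$ for $u\ge t$. So the left side of \eqref{over1} is at most $P(\zeta\ge s-t)$, where $\zeta$ is the first time at which a Brownian motion with drift $-\lambda$ reaches $z$. We have $P(\zeta=\infty)=1-e^{-2\lambda z}\le2\lambda z$, and the density of $\zeta$ at $x$ is
$$
z(2\pi x^3)^{-1/2}e^{-(z+\lambda x)^2/2x}\le z(2\pi x^3)^{-1/2}.
$$
This gives \eqref{over1}. To obtain \eqref{over2}, apply the strong Markov property at $\tau$ and integrate \eqref{over1} over $t\in(0,s)$, using $b(t)/t\le Ct^{-3/4}$. The lemma is proved.

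We derive \eqref{iid} by stopping one martingale at two different times. The use of the expected overshoot is borrowed from inverse optimal stopping \cite{KS}. Let $\mathcal F_t$ be the filtration of all the $B_i$, and put
$$
\xi_i=\max_{0\le s\le T}(B_i(s)-b(s)),\qquad M_i(t)=E(\xi_i\mid\mathcal F_t).
$$
Let $R_i(t)=\max_{s\le t}(B_i(s)-b(s))-(B_i(t)-b(t))$, and let $W_i(t)$ be the variable $W(t)$ built from $B_i$. Then $\xi_i=B_i(t)-b(t)+\max(R_i(t),W_i(t))$, and $W_i(t)$ is nonnegative and independent of $\mathcal F_t$. Therefore
\begin{equation}\label{M}
M_i(t)=B_i(t)-b(t)+v(t)+\ell(t,R_i(t)),
\end{equation}
where $\ell(t,z)=E(z-W(t))_+$ satisfies $0\le\ell(t,z)\le zP(W(t)\le z)$.

We first stop at $\bar\tau_i=\tau_i\wedge T$. If $\tau_i\le T$, then $B_i-b$ and $R_i$ both vanish at $\tau_i$. If $\tau_i>T$, then $M_i(T)=\xi_i=0$. Hence
\begin{equation}\label{stop1}
M_i(\bar\tau_i)=v(\tau_i)\one_{\{\tau_i\le T\}} .
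\end{equation}

We next stop at $\bar\theta_i=\theta_i\wedge T$. If $\theta_i=t_k\le T$, then $B_i(t_k)=Y_k$, and $R_i(t_k)\le2r$ on $\mathcal E$. By \eqref{over1}, the terms $\ell$ of these particles add up on $\mathcal E$ to at most
$$
2r+4r^2\sum_{k<k_*}\Big(\frac{2b(t_k)}{t_k}+\frac1{\sqrt{T-t_k}}\Big)\le CNr^2 .
$$
If $\theta_i>T$, then $M_i(\bar\theta_i)=\xi_i$, which lies in $[0,r]$ on $\mathcal E$. Since $\xi_i>0$ implies $\tau_i\le T$, \eqref{over2} gives $E(\xi_i\one_{\{\xi_i\le r\}})\le Cr^2$. The function $v(t)-b(t)=E\max_{t\le s\le T}(B_s-b(s))$ is bounded and monotone, so its values at $t_1,\dots,t_{k_*}$ add up to $N\int_0^T(v-b)+O(1)$. Summing over $i$, we obtain from \eqref{M}
\begin{equation}\label{stop2}
E\,\Big|\sum_iM_i(\bar\theta_i)-S_{k_*}-N\int_0^T(v-b)\Big|\le CNr^2 .
\end{equation}

It remains to compare the two stopped sums. The variable $\xi_i$ is a 1-Lipschitz function of $B_i$ in the supremum norm. By the Clark--Ocone formula, $dM_i=w_i\,dB_i$ with $|w_i|\le1$. The $B_i$ are independent, so It\^o's isometry gives
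\begin{equation}\label{ito}
E\Big(\sum_i\big(M_i(\bar\theta_i)-M_i(\bar\tau_i)\big)\Big)^2\le\sum_iE|\bar\theta_i-\bar\tau_i| .
\end{equation}
We use $|x|=2x_+-x$. The $\theta_i$ are a permutation of the $t_k$ and the $\tau_i$ are uniform, so $\sum_iE(\bar\theta_i-\bar\tau_i)=O(1)$. By Theorem~\ref{thm:front}(ii) and \eqref{over2},
$$
E(\bar\theta_i-\bar\tau_i)_+=\int_0^TP(\tau_i\le s<\theta_i)\,ds\le Cr+P(\mathcal E^c).
$$
The right side of \eqref{ito} is therefore at most $CNr$. Since $\sqrt{Nr}\le CNr^2$, combining \eqref{stop1}, \eqref{stop2} and \eqref{ito} proves \eqref{iid}.\qed

\section{Distance from the ground state energy}\label{gap}

\begin{theorem}\label{thm:gap}
For standard Gaussian couplings, $\liminf_{N\to\infty}E(m_N)>g$.
\end{theorem}

Consequently every irrevocable algorithm misses the expected ground state energy by at least $cN$, for $N$ large.

\emph{Proof}:

Put $A=A_{k_*}$. By \eqref{iid}, $E\,H(A)=-gN+o(N)$, and $k_*\ge N/2$ for $N$ large. We show that many sites of $A$ are worth removing. For $l\le k_*$ let
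$$
f_l=H(A)-H(A\setminus\{i_l\})=\frac1{\sqrt N}\Big(J_{i_li_l}+\sum_{j\in A\setminus\{i_l\}}(J_{i_lj}+J_{ji_l})\Big).
$$
For $l<N$, let $Z^l$ be the vector of the $N-l$ values $J_{i_lj}+J_{ji_l}$ with $j\notin A_l$, listed by increasing $j$. These vectors are independent of each other and of the diagonal, and their entries are i.i.d.\ $\mathcal N(0,2)$. The average $z_l$ of the entries of $Z^l$ is independent of the centered vector $Z^l-z_l(1,\dots,1)$.

If we change $z_l$ alone, all the gains after step $l$ move by the same amount, and the sequence $i_1,i_2,\dots$ does not change. Therefore
$$
f_l=F_l+\frac{k_*-l}{\sqrt N}\,z_l ,
$$
with $F_l$ independent of $z_l$. For $l\le N/4$ the last term is a centered Gaussian of variance $2(k_*-l)^2/(N(N-l))\ge1/8$.

Let $\|J\|$ be the operator norm, for which $E\|J\|^2\le CN$. We have $\sum_lf_l^2\le9\|J\|^2$. So at least half of the indices $l\le N/4$ satisfy $E\,F_l^2\le E\,f_l^2\le C$. For these indices $P(f_l\ge1)\ge c$, by Chebyshev's inequality and independence. Hence the set $Q=\{i_l: l\le k_*,\ f_l\ge1\}$ has $E|Q|\ge cN$.

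For any $R\subset A$,
$$
H(A\setminus R)=H(A)-\sum_{l:\,i_l\in R}f_l+\frac1{\sqrt N}\sum_{i,j\in R,\ i\ne j}J_{ij}.
$$
Let $R$ contain each site of $Q$ independently with probability $p$. Averaging over $R$ gives
$$
\min H\le H(A)-p|Q|+2p^2\sqrt N\,\|J\| .
$$
Thus $E(m_N)\ge g+cp-Cp^2-o(1)$, and a small fixed $p$ concludes the proof.\qed

\section{Non-Gaussian couplings}\label{univ}

\begin{theorem}\label{thm:univ}
Let the $J_{ij}$ be i.i.d.\ with a fixed law of mean 0 and variance 1, and break ties by the smallest label. Then, in probability,
$$
\frac KN\to T,\qquad \frac{H(A_K)}N\to-g,\qquad\frac{\min_kH(A_k)}N\to-g .
$$
\end{theorem}

By Theorem~\ref{thm:opt}(a), $-g$ is thus the best limiting energy of an irrevocable algorithm for each of these laws.

\emph{Proof}:

The gains divided by $\sqrt2$ can now be realized as $N$ independent centered random walks $X_i(k)$, with variance $t_k$ at step $k$. At each step the highest survivor is removed. We define $Y_k$ and $S_k$ as before, and we call $V_k$ the set of survivors after step $k$.

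We compare with the system in which each walk is removed at the first $k$ such that $X_i(k)\ge b(t_k)+\eps$. Brownian motion crosses $b+\eps$ as soon as it touches it, and it likewise crosses $b$ immediately after $\tau$. So by Donsker's theorem, if $\eps=\eps_N\to0$ slowly enough, one walk and its removal time converge jointly in law to $(B,\tau)$. In particular this system makes $k+o(N)$ removals up to step $k$, uniformly in $k$, in probability.

The proof of the comparison lemma applies to walks without change, if simultaneous removals are performed one at a time from the top. It gives \eqref{comp} with $d=o(N)$ for either order of the two systems. We combine the two resulting inequalities with Hoeffding's inequality for the independent system. For every bounded nondecreasing Lipschitz function $f$ we obtain
\begin{equation}\label{hydro}
\max_k\Big|\frac1N\sum_{i\in V_k}f(X_i(k))-E\big(f(B_{t_k})\one_{\{\tau>t_k\}}\big)\Big|\to0\quad\text{in probability.}
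\end{equation}
By Doob's inequality $E\sum_i\max_kX_i(k)^2\le4N$, so truncation extends \eqref{hydro} to $f(x)=x$.

The process $S_k+\sum_{i\in V_k}X_i(k)$ is a centered martingale with variance at most $N$, so it is uniformly $o(N)$ in probability. By optional stopping, $-E(B_t\one_{\{\tau>t\}})=\int_0^tb$. Hence
\begin{equation}\label{path}
\max_k\Big|\frac{S_k}N-\int_0^{t_k}b\Big|\to0\quad\text{in probability.}
\end{equation}

It remains to locate $K$. The number $p=\inf_{k\ge1}P(X_1(k)>0)$ does not depend on $N$. It is positive, because each term is positive and the terms tend to $1/2$. Fix $0<\delta<p/2$. With high probability at least $pN/2$ walks are positive at every step, so $Y_k>0$ for $k\le\delta N$.

Next take $f(x)=\min(x_+,1)$. The function $t\mapsto E(f(B_t)\one_{\{\tau>t\}})$ is continuous, and it is positive on $(0,T)$ because $b>0$ there. By \eqref{hydro}, with high probability there is a positive survivor, and hence $Y_k>0$, for all $k$ between $\delta N$ and $(T-\delta)N$. So $K\ge(T-\delta)N-1$.

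Finally $S_k$ increases up to $k=K$, while $\int_0^tb$ decreases strictly after $T$. By \eqref{path}, $K\le(T+\delta)N$ with high probability. All three limits now follow from \eqref{path}.\qed

\section{Comparison with the numerical results}\label{num}

Table~\ref{tab} is computed from the greedy runs reported in \cite[Table 2]{ST}, five for each size. By Theorem~\ref{thm:clt} the means are estimates of $g$, and they suggest $g\approx.39$. This is about $93\%$ of the estimated ground state energy. The rescaled variances are very rough estimates of $\sigma^2$. We have not evaluated $b$ numerically, and none of the proofs uses these figures.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
$N$ & 500 & 1000 & 2000 & 4000 & 8000\\ \midrule
mean of $-H(A_K)/N$ & .387 & .385 & .392 & .391 & .391\\
$N\times$ sample variance & .06 & .09 & .25 & .20 & .24\\ \bottomrule
\end{tabular}
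\caption{Statistics of the greedy runs of \cite{ST}.}
\label{tab}
\end{table}

The cellular automaton and the Metropolis algorithm of \cite{ST} reach about $.42$ on the same instances. Both are free to revise their decisions. Theorems~\ref{thm:opt}, \ref{thm:clt} and \ref{thm:gap} show that, in the limit, no irrevocable rule recovers any part of the distance between the greedy energy and the ground state.

\end{document}
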